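# How many moments does model selection need on inhomogeneous Besov balls?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a regression function on $[0,1]$, under the empirical quadratic risk, when the i.i.d. errors only have a bounded moment of order $q>2$. For sub-Gaussian errors, Baraud, Comte and Viennet showed that least-squares model selection adapts to Besov balls of bounded oscillation, with $p\ge1$ and smoothness in an interval $(\alpha_p,r]$. We show that the critical number of moments for this property is $q_r=\max\{(5+\sqrt5)/2,\ 4-3/(2r+1)\}$. For $q<q_r$, the property fails for every collection of linear models and every penalty that does not depend on the responses, even with an independent uniform design. For $q>q_r$, we construct a collection for which it holds, with dependent designs subject to a density bound and a norm comparison condition. For all $q>2$, $1\le p<2$ and smoothness above $1/p-1/2$, we also find the exact exponents in the trade-off between the risk of such estimators at zero and their risk on a ball.

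**Mathematics Subject Classification.** 62G08, 62C20.

*Keywords and phrases:* Nonparametric regression, model selection, adaptive estimation, heavy tails, lower bounds.

## 1. Introduction

We observe $(X_i,Y_i)$, $1\le i\le n$, with
$$Y_i=f(X_i)+\varepsilon_i, \tag{1.1}$$
where the $X_i$'s are real and possibly dependent, and the $\varepsilon_i$'s are i.i.d. and centered. The risk of an estimator $\hat f$ is $\mathbb E\|f-\hat f\|_n^2$, where
$$\|t\|_n^2=\frac1n\sum_{i=1}^n t^2(X_i)\mathbf 1_{[0,1]}(X_i).$$

Baraud, Comte and Viennet studied model selection for (1.1) in two papers. In [3], following Baraud [2], they assume a few moments, use small collections of models, and obtain the rate $n^{-2\alpha/(2\alpha+1)}$ on Besov balls with $p\ge2$. In [4] they reach $1\le p<2$ with exponentially large collections, at the price of sub-Gaussian errors. Our aim is to determine how much of this price is necessary.

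We show that four moments suffice for the conclusion of [4, Prop. 4.1], and that no smaller number suffices for all ranges of smoothness. The lower bound covers every collection of linear models and every penalty that does not depend on the responses. It also covers seminorm penalties and concave coefficientwise penalties. It comes from a deterministic inequality: a procedure of this kind that recovers a narrow bump must also produce a large fit from an outlier located under the bump. The matching upper bound uses a collection of planes, chosen so that a bounded function cannot be fitted with high narrow peaks at low cost.

It is known that wavelet thresholding on a regular grid tolerates non-Gaussian errors; see Delyon and Juditsky [10], Juditsky [13], and Averkamp and Houdré [1]. The last paper gives sufficient moment conditions, for $\alpha>1/p$, under which thresholds tuned to a given ball match their Gaussian risk, constant included. For $p=1$ and $\alpha$ close to $1$, it requires about $18$ moments. Han and Wellner [12] and Kuchibhotla and Patra [14] relate the rate of least squares on a given class to the number of moments. Their lower bounds concern that estimator on particular classes. The role of the largest local peak of the class appears in [14], and we meet it again here. These works do not bound from below the risk of all model selection procedures, nor the cost of adaptation. We measure that cost by constraining the risk at one function, in the spirit of Brown and Low [7].

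Our lower bounds concern the least-squares criterion. They do not apply to procedures based on medians or robust tests, for which we refer to [1, Sect. 3], [5], [8] and [15].

Section 2 describes the estimators. Section 3 gives a nonasymptotic lower bound and an oracle inequality, and Section 4 draws their consequences for adaptation. The condition on the design is discussed in Section 5. Sections 6 to 8 contain the proofs.

## 2. The estimation procedures

### 2.1. Framework

Fix $q>2$ and an integer $r\ge1$. We write $\|t\|$ and $\|t\|_\infty$ for the Lebesgue $\mathbb L_2$-norm and the supremum norm on $[0,1]$. As in [4], $|t|_\infty=\sup_{x,y\in[0,1]}|t(x)-t(y)|$ denotes the oscillation.

Let $L=\ln^3n$ and $J_n=\lfloor\log_2(n/L)\rfloor$, with $n$ large. Let $\mathcal S_n$ be the space of piecewise polynomials of degree at most $r$ on the $2^{J_n}$ dyadic intervals of level $J_n$. Our assumptions are as follows.

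**(H$_q$)** The $\varepsilon_i$'s are i.i.d. and centered, with $\mathbb E|\varepsilon_1|^q\le1$. Each $\varepsilon_i$ is independent of $\mathcal G_i=\sigma(X_1,\dots,X_i,\varepsilon_1,\dots,\varepsilon_{i-1})$.

**(H$_X$)** On $[0,1]$, the average of the laws of the $X_i$'s has a density bounded by $\Lambda$. Moreover $\mathbb P(\Omega_n^c)\le\Lambda n^{-\ell}$, where $\ell=q/(q-2)$ and
$$\Omega_n=\{\Lambda^{-1}\|t\|^2\le\|t\|_n^2\le\Lambda\|t\|^2\ \text{ for all }t\in\mathcal S_n\}.$$

All lower bounds use only the following special case.

**(U)** The $X_i$'s are i.i.d., uniform on $[0,1]$, and independent of the errors.

The constant $\Lambda$ is fixed, and large enough for (U) to imply (H$_X$); see Section 5.

### 2.2. Penalized least squares

We call *penalized least-squares estimator* (PLSE) a measurable minimizer, assumed to exist for all data, of
$$t\longmapsto\frac1n\sum_{i=1}^n(Y_i-t(X_i))^2+\mathrm{Pen}(t)$$
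over a vector space of functions. The penalty takes values in $[0,+\infty]$ and is not identically infinite. It may depend on $n$, $q$ and the design, but not on the responses. We shall often assume

**(S)** $\mathrm{Pen}(0)=0$, and $\mathrm{Pen}(2t)\le2\,\mathrm{Pen}(t)$ for all $t$.

Selection among any finite collection of linear spaces $S_m$, with any penalty $\mathrm{pen}(m)$, satisfies (S). It corresponds to
$$\mathrm{Pen}(t)=\min\{\mathrm{pen}(m):t\in S_m\}-\min_m\mathrm{pen}(m).$$
Condition (S) also holds for seminorms, such as the Lasso and total variation penalties, and for constraints to a cone. It holds for sums of concave functions of the absolute coefficients that vanish at zero.

### 2.3. A collection of planes

Fix $b\in(0,1)$. The estimator will have risk $O(n^{-b})$ at $f=0$.

Let $m$ be a partition of $[0,1]$ into dyadic intervals of level at most $J_n$. Denote by $k_j$ its number of intervals of level $j$, and by $j(m)$ its finest level. Let $S_m\subset\mathcal S_n$ be the associated space of piecewise polynomials, and $P_m$ the orthogonal projector onto $S_m$ for $\|\cdot\|$. Put
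$$H_j(k,\delta)=\min\{1,\ \delta\sqrt{2^j/k}\}. \tag{2.1}$$
Let $\delta_m$ be the smallest $\delta>0$ such that
$$L+\sum_j k_j\ln^2(e2^j/k_j)\le n\delta^2, \tag{2.2}$$
$$L\sum_j(k_j/n)^{1-1/q}H_j(k_j,\delta)\le\delta^2, \tag{2.3}$$
$$L\,n^{1/q-1}H_{j(m)}(1,\delta)\le n^{-b/q}\delta^{2-2/q}. \tag{2.4}$$
The sums run over the levels with $k_j\ge1$.

Multiplying $\delta$ by $\lambda\ge1$ divides the ratio of the two sides of each inequality by at least $\lambda^{1-2/q}$. Hence, if the three inequalities hold at some $\delta$ up to a factor $F\ge1$, then
$$\delta_m\le F^{q/(q-2)}\delta. \tag{2.5}$$
Let $\mathcal M_n=\{m:\delta_m\le1\}$. The trivial partition has $\delta_m^2=O(L/n)$, so it belongs to $\mathcal M_n$ for large $n$.

For $m\in\mathcal M_n$, define
$$\mathcal C_m=\{t\in S_m:\ |t|_\infty\le|g|_\infty+\|t-g\|/\delta_m\ \text{ for all }g\in S_m\}. \tag{2.6}$$
This set is closed, and stable under multiplication by real numbers and addition of constants. Choose a finite subset $\mathcal T_m$ of the compact set $\{t\in\mathcal C_m:\int t=0,\ |t|_\infty\le1\}$ that is $1/n$-dense in it for $\|\cdot\|$.

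Our models are the spaces $\mathrm{span}(1,t)\subset\mathcal C_m$, for $m\in\mathcal M_n$ and $t\in\mathcal T_m$. Their functions are extended by zero outside $[0,1]$. Such a model receives the penalty $\kappa\delta_m^2$, and $\tilde f$ denotes the resulting PLSE.

For functions of unbounded oscillation we use a variant $\tilde f'$. We replace (2.1) by $H_j(k,\delta)=\delta\sqrt{2^j/k}$, which defines $\delta'_m$ and $\mathcal M'_n$. We then select among the spaces $S_m$ themselves, with penalty $\kappa\delta_m'^2$.

## 3. Main theorems

Fix a $C^\infty$ function $\varphi$ with values in $[0,1]$, supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. For an integer $D$, a height $h>0$ and $\xi\in\{-1,0,1\}^D$, put
$$\psi_\xi(x)=h\sum_{k=1}^D\xi_k\,\varphi(Dx-k+1).$$
We write $\#\xi$ for the number of nonzero coordinates of $\xi$.

**Theorem 3.1.** *Assume (U). Let $(\eta_i)$ be an i.i.d. sequence. Let $(\omega_i)$ be an independent i.i.d. sequence, taking each of the values $\pm M$ with probability $\pi/2$ and the value $0$ otherwise. Put $N=n/D$ and $K=\max(1,n\pi)$, and assume*
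$$N\ge20,\qquad K\le D,\qquad M\ge20Nh.$$
*Suppose that, under the errors $\eta_i$, a PLSE has risk at most $10^{-4}Kh^2/D$ at every $\psi_\xi$ with $\#\xi\le2K$. Then, under the errors $\eta_i+\omega_i$, its risk at $f=0$ is at least*

*(i) $\pi Mh/40$, if the penalty satisfies (S);*

*(ii) $\pi h^2/4800$, whatever the penalty.*

**Theorem 3.2.** *Assume (H$_q$) and (H$_X$). There exist $\kappa$, $C$ and $n_0$, depending only on $q,r,\Lambda$, such that for $n\ge n_0$ and $|f|_\infty\le\ln n$,*
$$\mathbb E\|f-\tilde f\|_n^2\le C\inf_{m\in\mathcal M_n}\left\{\|f-P_mf\|^2+(1+|f|_\infty^2)\delta_m^2\right\}+Cn^{-b}. \tag{3.1}$$
*For $n\ge n_0$ and every $f$ with $\|f\|<\infty$,*
$$\mathbb E\|f-\tilde f'\|_n^2\le C\inf_{m\in\mathcal M'_n}\left\{\|f-P_mf\|^2+\delta_m'^2\right\}+Cn^{-b}. \tag{3.2}$$

**Comments**

- We apply Theorem 3.1 with Gaussian $\eta_i$'s. Good behaviour on bumps under Gaussian errors then forces a large risk at zero when rare outliers are added. The law of these outliers depends on $n$.
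- Condition (2.2) pays for the bulk of the errors, (2.3) for the outliers present in a typical sample, and (2.4) for an exceptionally large one.
- Unlike the penalty of [4], ours depends on the design constant $\Lambda$. We make no claim that $\tilde f$ can be computed efficiently.

## 4. Adaptation in the minimax sense

Let $w_d(t,\cdot)_p$ be the modulus of smoothness of order $d=\lfloor\alpha\rfloor+1$, and let $|t|_{\alpha,p}=\sup_{y>0}y^{-\alpha}w_d(t,y)_p$. The balls considered in [4] are
$$\mathbb B_{\alpha,p}(R_1,R_2)=\{t:\ |t|_{\alpha,p}\le R_1,\ |t|_\infty\le R_2\}.$$
We denote by $\mathcal R_n(\hat f,\mathbb B)$ the supremum of the risk over $f\in\mathbb B$ and over all laws satisfying (H$_q$) and (H$_X$). The negative statements below remain true if this supremum is restricted to (U).

### 4.1. The attainable rates

For $1\le p<2$, put $\nu=1/p-1/2$. For $\alpha>\nu$, put
$$s=\alpha-\nu,\qquad\theta=\Big(\frac12-\frac1{4s}\Big)_+ .$$
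Define
$$\gamma_0=\frac{2\alpha}{2\alpha+1},\qquad\gamma_1=\frac{q-1-b}{q-1-q\theta},\qquad
\gamma_2=\begin{cases}\Big(\dfrac1{q-1}+\dfrac1{\alpha p}\Big)^{-1}&\text{if }\alpha<1/p,\\[2mm]+\infty&\text{otherwise,}\end{cases}$$
and $\gamma^*=\min(\gamma_0,\gamma_1,\gamma_2)$.

**Theorem 4.1.** *Let $q>2$, $0<b<1$, $1\le p<2$ and $\nu<\alpha\le r$. Let $\mathbb B=\mathbb B_{\alpha,p}(R_1,R_2)$ with $0<R_1,R_2<\infty$.*

*(i) If a sequence of PLSEs satisfying (S) has $\mathcal R_n(\hat f,\{0\})=O(n^{-b})$ and $\mathcal R_n(\hat f,\mathbb B)=O(n^{-\gamma})$, then $\gamma\le\gamma^*$.*

*(ii) The estimator $\tilde f$, which does not depend on $\alpha,p,R_1,R_2$, satisfies for some constant $A$*
$$\mathcal R_n(\tilde f,\{0\})=O(n^{-b}),\qquad\mathcal R_n(\tilde f,\mathbb B)=O\big(n^{-\min(b,\gamma^*)}\ln^An\big).$$
*One can take $A=0$ if $\gamma_0\le b$ and $\gamma_0<\min(\gamma_1,\gamma_2)$.*

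**Comments**

- Since $0\in\mathbb B$, the relevant pairs of exponents have $\gamma\le b$. For $b<1$, the theorem identifies the attainable pairs up to logarithmic factors. For each $b$, one estimator attains them on all the balls at once.
- Adaptation can cost a power of $n$. For $\alpha=p=1$ and $q=3$, we have $\gamma^*=\min(2/3,1-b/2)$. The Gaussian exponent $2/3$ on this ball excludes any better exponent at zero. As $b\to1$, the best exponent on the ball falls to $1/2$.
- The equation $b=\gamma_1$ gives $b=(q-1)/(q(1-\theta))$. This is the exponent of the local envelope term in the upper bound of [14, Thm. 3.1].

### 4.2. The number of moments

The threshold $\alpha_p$ of [4] is zero for $p\ge2$. For $p<2$ it is the positive root of $(\alpha-\nu)(2\alpha+1)=\alpha$. It decreases with $p$, and $\alpha_1=(1+\sqrt5)/4$.

Call a sequence of estimators *$r$-adaptive* if
$$\mathcal R_n(\hat f,\mathbb B_{\alpha,p}(R_1,R_2))=O(n^{-2\alpha/(2\alpha+1)})$$
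for all $1\le p\le\infty$, $\alpha_p<\alpha\le r$ and finite $R_1,R_2$. This is the conclusion of [4, Prop. 4.1]. Call it *strongly $r$-adaptive* if $R_2=\infty$ is also allowed, as it is in [4] when the design is independent of the errors.

**Theorem 4.2.** *Let $q>2$, and put*
$$q_r=\max\Big\{\frac{5+\sqrt5}2,\ 4-\frac3{2r+1}\Big\},\qquad\bar q_r=2+(3+\sqrt5)\frac{2r}{2r+1}.$$

*(i) If $q>q_r$, the estimator $\tilde f$ with $b=2r/(2r+1)$ is $r$-adaptive. If $q<q_r$, no sequence of PLSEs satisfying (S) is $r$-adaptive.*

*(ii) If $q\ge\bar q_r$, the estimator $\tilde f'$ with $b=2r/(2r+1)$ is strongly $r$-adaptive. If $q<\bar q_r$, no sequence of PLSEs is strongly $r$-adaptive, whether or not it satisfies (S).*

As $r\to\infty$, $q_r$ tends to $4$ from below and $\bar q_r$ tends to $5+\sqrt5$. At $q=q_r$, Theorem 4.1 gives the required rates up to logarithmic factors. We do not decide in general whether these factors can be removed.

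## 5. Study of condition (H$_X$)

Condition (H$_X$) follows from Conditions (C1) and (H$_\mu$) of [4], taken for $\mathcal S_n$ and with $\ell=q/(q-2)$. We check it for a stationary, geometrically $\beta$-mixing design whose density is bounded above and away from zero on $[0,1]$. This includes (U), and first order autoregressions with these properties.

On each interval of level $J_n$, take an orthonormal basis of the polynomials. The expectation of its empirical Gram matrix has eigenvalues bounded above and away from zero. Each entry of the matrix is an average of variables whose absolute value and variance are $O(2^{J_n})$.

Split the sample into $v=\lceil c\ln n\rceil$ subsequences with gaps $v$. The law of each is within $n\beta_v$ of the product law in total variation. Under the product law, Bernstein's inequality bounds the probability of a fixed deviation of an entry by
$$2\exp\big(-c'n/(v2^{J_n})\big)\le2\exp(-c''\ln^2n).$$
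For $c$ large, a union bound gives (H$_X$) with a suitable $\Lambda$.

## 6. Proof of Theorem 3.1

In this section $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are the Euclidean product and norm of $\mathbb R^n$. Functions are identified with their vectors of values on the design. Given the design, $T(y)$ denotes the fitted vector when the responses are $y$.

**Claim 1.** For all $y,y'\in\mathbb R^n$,
$$\langle y'-y,T(y)\rangle\le\langle y'-y,T(y')\rangle. \tag{6.1}$$
Under (S), we also have
$$\langle y'-y,T(y)\rangle\le|T(y')|^2. \tag{6.2}$$

*Proof.* Let $\Phi(y)=\max_t\{2\langle y,t\rangle-|t|^2-n\,\mathrm{Pen}(t)\}$. The maximum is attained at the PLSE. Using the maximizer for $y$ as a competitor for $y'$ gives
$$\Phi(y')\ge\Phi(y)+2\langle y'-y,T(y)\rangle. \tag{6.3}$$
Adding the same inequality with $y$ and $y'$ exchanged gives (6.1), the classical monotonicity of subgradients.

Under (S), the competitor $0$ shows that $\Phi(y)\ge0$. Twice the maximizer for $y'$ shows that $\Phi(y')\ge2\Phi(y')-2|T(y')|^2$, that is, $\Phi(y')\le2|T(y')|^2$. Inserting both bounds in (6.3) gives (6.2). □

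We now place bumps on the outliers, while keeping the bumps independent of the design. Let $N_0=\lfloor N/4\rfloor\ge N/5$. Call the cell $[(k-1)/D,k/D]$ *good* if its middle half contains at least $N_0$ design points. By Chebyshev's inequality this has probability at least $1-8/N\ge1/2$.

For a good cell, let $A_k$ consist of the first $N_0$ indices of such points. If exactly one $\omega_i$, $i\in A_k$, is nonzero, let $\xi_k$ be its sign. Otherwise let $\xi_k=0$. Thus $\xi_k$ is symmetric, and is nonzero with probability $\bar\pi=N_0\pi(1-\pi)^{N_0-1}$. For the cells that are not good, draw $\xi_k$ independently with this same law.

Write $\psi=\psi_\xi$, $G=\{1\le\#\xi\le2K\}$ and $\bar\omega=\mathbb E[\omega\mid X,\eta,\xi]$.

**Claim 2.** The vector $\xi$ is independent of $(X,\eta)$, and
$$\mathbb P(G)\le\frac{n\pi}K,\qquad\mathbb E[\mathbf 1_G\langle\bar\omega,\psi\rangle]\ge\frac{n\pi Mh}{20},$$
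$$\mathbb E|\bar\omega|^2\le\frac{5n\pi M^2}{4N},\qquad\mathbb E|\psi|^2\le\frac{n\pi Nh^2}4.$$

*Proof.* Given $(X,\eta)$, the $\xi_k$'s are i.i.d. with a fixed law. This proves the independence.

Since $N_0\pi\le K/(4D)\le1/4$, the mean $\lambda=D\bar\pi$ of $\#\xi$ lies between $3n\pi/20$ and $n\pi/4$. Hence $\mathbb P(G)\le\min(1,n\pi)=n\pi/K$. Given $\xi_k\ne0$, the number of other nonzero coordinates exceeds $K$ with probability at most $\lambda/K\le1/4$. Therefore
$$\mathbb E[\#\xi\,\mathbf 1_G]\ge3\lambda/4\ge n\pi/10.$$

By symmetry and exchangeability, $\bar\omega_i=M\xi_k/N_0$ for $i\in A_k$, and $\bar\omega_i=0$ outside the sets $A_k$. So each good cell with $\xi_k\ne0$ contributes $Mh$ to $\langle\bar\omega,\psi\rangle$ and $M^2/N_0$ to $|\bar\omega|^2$. Goodness is independent of $\xi$, and the second and third bounds follow. Finally $\mathbb E|\psi|^2\le\lambda Nh^2$. □

Let $u=T(\psi+\eta)$, which is a function of $(X,\eta,\xi)$. By the independence of $\xi$ and the assumed risk bound,
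$$\mathbb E[\mathbf 1_G|u-\psi|^2]\le10^{-4}NKh^2\,\mathbb P(G)\le10^{-4}n\pi Nh^2.$$
Claim 2, the Cauchy–Schwarz inequality and $Nh\le M/20$ now give
$$\begin{aligned}\mathbb E[\mathbf 1_G\langle\omega-\psi,u\rangle]&=\mathbb E[\mathbf 1_G\langle\bar\omega-\psi,\ \psi+(u-\psi)\rangle]\\&\ge n\pi Mh\Big(\frac1{20}-\frac1{80}-\frac1{100}\Big(\frac{\sqrt5}2+\frac1{40}\Big)\Big)\ge\frac{n\pi Mh}{40}.\end{aligned}$$

Apply Claim 1 with $y=\psi+\eta$ and $y'=\eta+\omega$, so that $y'-y=\omega-\psi$. The risk at zero is $\mathbb E|T(y')|^2/n$, and (6.2) gives (i). For (ii), use (6.1), the Cauchy–Schwarz inequality and $\mathbb E|\omega-\psi|^2\le3n\pi M^2$. □

## 7. Proof of Theorem 3.2

In this section constants depend only on $q,r,\Lambda$. Put
$$Z_n(g)=\frac1n\sum_{i=1}^n\varepsilon_ig(X_i),\qquad\varepsilon^*=\max_i|\varepsilon_i|,\qquad V=\big(n^{-b-1}(\varepsilon^*)^q\big)^{1/2}.$$
Then $\mathbb EV^2\le n^{-b}$.

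### 7.1. A key lemma

**Lemma 7.1.** *There is an event $\Gamma\subset\Omega_n$ with $\mathbb P(\Gamma^c)\le Cn^{-\ell}$ on which, for all partitions $m$ and all $g\in S_m$,*
$$Z_n(g)\le C\Big(\|g\|+\frac{\delta_m\|g\|_\infty}{\ln n}\Big)(\delta_m+V), \tag{7.1}$$
$$Z_n(g)\le C\|g\|(\delta'_m+V). \tag{7.2}$$

*Proof.* There are at most $2n$ dyadic intervals $I$ of level at most $J_n$. For each, let $N_I=n|I|$, and let $\phi_{I,0},\dots,\phi_{I,r}$ be the orthonormal Legendre basis on $I$. These functions are bounded by $C|I|^{-1/2}$. On $\Omega_n$, the interval $I$ contains at most $\Lambda N_I$ design points.

*Small errors.* Define
$$\chi_I=\max_{0\le d\le r}\Big|\sum_in^{-1/2}\phi_{I,d}(X_i)\,\varepsilon_i\mathbf 1_{\{\varepsilon_i^2\le N_I\}}\Big|.$$
A summand $W_i$ is bounded by a constant. Since $\varepsilon_i$ is centered with variance at most $1$, both $|\mathbb E[W_i\mid\mathcal G_i]|$ and $\mathbb E[W_i^2\mid\mathcal G_i]$ are at most $C\mathbf 1_I(X_i)/N_I$. Hence
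$$\mathbb E[e^{\pm W_i}\mid\mathcal G_i]\le\exp\big(C\mathbf 1_I(X_i)/N_I\big).$$

Take $k$ distinct intervals of level $j$, and choose a sign and an index $d$ for each. Each $X_i$ lies in at most one of them. We condition successively, as in [4, Lemma 7.1], and then sum over the $(2r+2)^k$ choices. This gives
$$\mathbb E\Big[\mathbf 1_{\Omega_n}\exp\Big(\sum_I\chi_I\Big)\Big]\le C_1^k,$$
where the sum is over the $k$ intervals. The $k$-th largest value $\chi_{j,k}$ at level $j$ therefore satisfies
$$\mathbb P(\Omega_n,\ \chi_{j,k}>x)\le\big(C_1e2^je^{-x}/k\big)^k.$$
So, outside a subset of $\Omega_n$ of probability at most $2n^{-\ell}$,
$$\chi_{j,k}\le\ln(C_1e2^j/k)+(\ell+1)\frac{\ln n}k\qquad\text{for all }j,k.$$
Using $\sum_{k\le k_j}\ln^2(k_j/k)\le2k_j$ and (2.2), we get $\sum_{I\in m}\chi_I^2\le Cn\delta_m^2$ for every $m$. By the Cauchy–Schwarz inequality, the errors with $\varepsilon_i^2\le N_I$, where $I$ is the cell of $m$ containing $X_i$, contribute at most $C\|g\|\delta_m$ to $Z_n(g)$.

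*Large errors.* Let $U_I$ be the number of indices $i$ with $X_i\in I$ and $\varepsilon_i^2>N_I$. Let $\Sigma=\sum_i\min(1,|\varepsilon_i|^q/n)$. Since $e^x\le1+2x$ on $[0,1]$, successive conditioning gives
$$\mathbb E[\mathbf 1_{\Omega_n}e^{U_I}]\le e^{2\Lambda},\qquad\mathbb Ee^\Sigma\le e^2.$$
After removing a further event of probability $Cn^{-\ell}$, we may assume that $\Sigma$ and all the $U_I$'s are at most $C\ln n$. This defines $\Gamma$.

For $I\in m$, let $g_I=\sup_I|g|$, and let $\varepsilon_I^*$ be the largest $|\varepsilon_i|$ with $X_i\in I$, or $0$ if there is none. The large errors contribute at most $Cn^{-1}\ln n\sum_{I\in m}g_I\varepsilon_I^*$ to $Z_n(g)$.

At most $\Sigma$ cells have $\varepsilon_I^*>n^{1/q}$. Over the other cells, $\sum(\varepsilon_I^*)^q\le n\Sigma$. By Hölder's inequality with $q'=q/(q-1)$, the contribution is thus at most
$$C\ln^2n\,\Big[n^{1/q-1}\Big(\sum_{I\in m}g_I^{q'}\Big)^{1/q'}+\frac{\varepsilon^*\|g\|_\infty}n\Big]. \tag{7.3}$$

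Put $a=\|g\|/\delta_m+\|g\|_\infty$. The sum of $g_I^2$ over the cells of level $j$ is at most $\min(k_j\|g\|_\infty^2,\ C2^j\|g\|^2)$. Since $q'<2$, it follows that
$$\Big(\sum_{I\in m}g_I^{q'}\Big)^{1/q'}\le Ca\sum_jk_j^{1-1/q}H_j(k_j,\delta_m),\qquad\|g\|_\infty\le CaH_{j(m)}(1,\delta_m).$$
By (2.3) and (2.4), the quantity (7.3) is at most
$$\frac{Ca}{\ln n}\big(\delta_m^2+V^{2/q}\delta_m^{2-2/q}\big)\le\frac{2Ca}{\ln n}\,\delta_m(\delta_m+V).$$
This proves (7.1). For (7.2), repeat the argument with $\delta'_m$, the modified $H_j$, and $a=\|g\|/\delta'_m$. □

### 7.2. The oracle inequality

Let $B=|f|_\infty\le\ln n$, and fix $m\in\mathcal M_n$. The projectors $P_{m'}$ preserve constants and are uniformly bounded for $\|\cdot\|_\infty$. Hence
$$|P_{m'}t|_\infty+\|t-P_{m'}t\|_\infty\le C|t|_\infty. \tag{7.4}$$

**Claim 3.** Some model associated with $m$ contains a function $t_0$ such that $|t_0|_\infty\le CB$ and $\|t_0-P_mf\|\le CB\delta_m$.

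*Proof.* Let $t_1$ minimize $|t|_\infty+\|t-P_mf\|/\delta_m$ over $S_m$, as in the definition of a $K$-functional [11, Chap. 6]. The triangle inequality shows that $t_1\in\mathcal C_m$. Comparison with $t=P_mf$ gives $|t_1|_\infty\le CB$ and $\|t_1-P_mf\|\le CB\delta_m$.

If $B=0$, take $t_0=t_1$. Otherwise approximate $(t_1-\int t_1)/(CB)$ within $1/n\le\delta_m$ by some $t\in\mathcal T_m$, and take $t_0=\int t_1+CBt$. □

Let $\hat m$ be the partition of the selected model, and put $g=\tilde f-t_0$. By the definition of $\tilde f$,
$$\|f-\tilde f\|_n^2\le\|f-t_0\|_n^2+2Z_n(g)+\kappa\delta_m^2-\kappa\delta_{\hat m}^2. \tag{7.5}$$

**Claim 4.** On $\Gamma$, we have $2Z_n(g)\le\frac14\|g\|_n^2+C_2(\delta_m^2+\delta_{\hat m}^2+V^2)$, where $C_2$ does not depend on $\kappa$.

*Proof.* Write $g=g_1+g_2$, where
$$g_1=P_{\hat m}g=\tilde f-P_{\hat m}t_0,\qquad g_2=P_{\hat m}t_0-t_0.$$
Both have norm at most $\|g\|$, and $g_1\in S_{\hat m}$. Moreover $g_2\in S_m$. Indeed, a cell of $m$ is either contained in a cell of $\hat m$, and then $g_2$ is a polynomial on it, or it is a union of cells of $\hat m$, and then $g_2$ vanishes on it.

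By (7.4), $\|g_2\|_\infty\le CB$. Since $\tilde f\in\mathcal C_{\hat m}$, we may apply (2.6) with the competitor $P_{\hat m}t_0$. As $\delta_{\hat m}\le1$, this gives
$$\|g_1\|_\infty\le|g_1|_\infty+\|g_1\|\le CB+2\|g\|/\delta_{\hat m}.$$
Apply (7.1) to $g_1$ and to $g_2$, and use $B\le\ln n$. With $\delta=\max(\delta_m,\delta_{\hat m})$, we obtain $Z_n(g)\le C(\|g\|+\delta)(\delta+V)$. The claim follows because $\|g\|^2\le\Lambda\|g\|_n^2$ on $\Gamma$. □

On $\Gamma^c$ we use $2Z_n(g)\le\frac14\|g\|_n^2+4n^{-1}\sum_i\varepsilon_i^2$, together with
$$\mathbb E[\varepsilon_i^2\mathbf 1_{\Gamma^c}]\le\mathbb P(\Gamma^c)^{1-2/q}\le C/n.$$
Fix $\kappa\ge C_2$. Since $\frac14\|g\|_n^2\le\frac12\|f-\tilde f\|_n^2+\frac12\|f-t_0\|_n^2$, inequality (7.5) yields
$$\mathbb E\|f-\tilde f\|_n^2\le3\Lambda\|f-t_0\|^2+C\delta_m^2+Cn^{-b}.$$
Claim 3 now gives (3.1). The proof of (3.2) is the same, with $t_0=P_mf$ and (7.2) in place of (7.1). No bound on the supremum norms is then needed. □

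## 8. Proof of Theorems 4.1 and 4.2

Constants may now depend on all fixed parameters. For $\rho=n^{-\gamma}$, direct computation gives
$$\gamma\le\gamma_1\iff n^{1/q-1}\rho^\theta\le n^{-b/q}\rho^{1-1/q}, \tag{8.1}$$
and, when $\alpha<1/p$,
$$\gamma\le\gamma_2\iff\big(\rho^{1-1/(\alpha p)}/n\big)^{1-1/q}\le\rho. \tag{8.2}$$
In both cases, a strict inequality between the exponents corresponds to a gap of a power of $n$. Note also that $\alpha>\nu$ is equivalent to $\gamma_0<\alpha p$.

### 8.1. Proof of Theorem 4.1(i)

The bound $w_d(t,y)_p\le\min(2^d\|t\|_p,\ y^d\|t^{(d)}\|_p)$ gives
$$|\psi_\xi|_{\alpha,p}\le Ch(\#\xi)^{1/p}D^{\alpha-1/p},\qquad|\psi_\xi|_\infty\le2h. \tag{8.3}$$
Assume (U), and take centered Gaussian $\eta_i$'s with $\mathbb E|\eta_1|^q=2^{-q}$. If $\pi=(2M)^{-q}$, both $\eta$ and $\eta+\omega$ satisfy (H$_q$). We may suppose $\gamma>0$. Let $\rho=Cn^{-\gamma}$ be an upper bound for the risk on $\mathbb B$.

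*The bound $\gamma\le\gamma_0$.* This is the classical hypercube argument. Take $D\asymp n^{1/(2\alpha+1)}$, $h=cD^{-\alpha}$ and independent uniform signs $\xi_k$. For small $c$, all the $\psi_\xi$'s lie in $\mathbb B$. Given the design, the problem splits into $D$ Gaussian two-point problems. The squared length of the signal in each has mean of order $1$ and variance tending to $0$. The Bayes risk is therefore at least of order $D/n\asymp n^{-\gamma_0}$.

*The bound $\gamma\le\gamma_1$.* Take
$$D=\lfloor c\rho^{-1/\max(2s,1)}\rfloor,\qquad h=100\sqrt{\rho D}\asymp\rho^\theta.$$
Then $D=o(n)$. For small $c$, (8.3) shows that $\psi_\xi\in\mathbb B$ whenever $\#\xi\le2$. Choose
$$M=\max(20Nh,\ n^{1/q}/2),\qquad\pi=(2M)^{-q}. \tag{8.4}$$
Then $K=1$, and Theorem 3.1(i) applies. Put $z=n^{1/q-1}\rho^{\theta-1}$, which is a constant times a power of $n$. Since $Nh\asymp n\rho/h$, the risk at zero is at least of order $\rho\min(z,z^q)$.

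Because $0\in\mathbb B$, $z$ must stay bounded. The assumption at zero then gives $\rho z^q=O(n^{-b})$. By (8.1), $\gamma\le\gamma_1$.

*The bound $\gamma\le\gamma_2$.* Let $\alpha<1/p$, and suppose that $\gamma>\gamma_2$. Take
$$h=R_2/2,\quad D=\lfloor c\rho^{-1/(\alpha p)}\rfloor,\quad K=10^4\rho D/h^2,\quad\pi=K/n,\quad M=\pi^{-1/q}/2.$$
For large $n$ we have $1\le K\le D$. Also $D=o(n)$, because $\gamma\le\gamma_0<\alpha p$. For small $c$, (8.3) shows that $\psi_\xi\in\mathbb B$ whenever $\#\xi\le2K$.

We have $\pi Mh\asymp(K/n)^{1-1/q}$, so $\pi Mh/\rho\to\infty$ by (8.2). Since $\pi Nh^2=10^4\rho$, this also gives $M\ge20Nh$ for large $n$. By Theorem 3.1(i), the risk at zero is then of larger order than $\rho$. This contradicts $0\in\mathbb B$. □

### 8.2. Proof of Theorem 4.1(ii)

The bound at zero follows from (3.1) with the trivial partition. For the ball, let $\gamma=\min(b,\gamma^*)$ and $\rho=n^{-\gamma}$. We build a partition by combining the levelwise allocation of Birgé and Massart [6] with tree approximation [9].

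Let $f\in\mathbb B$, and let $P^{(j)}$ be the projector associated with the regular partition of level $j$. We use the classical estimate (see [11, Chap. 12])
$$\|f-P^{(j)}f\|_p\le Cw_{r+1}(f,2^{-j})_p\le CR_12^{-j\alpha}.$$
For $I$ of level $j$, let $d_I=\|(P^{(j+1)}f-P^{(j)}f)\mathbf 1_I\|$. By the equivalence of norms on polynomials, and since $d_I\le R_22^{-j/2}$,
$$\sum_{|I|=2^{-j}}d_I^p\le C2^{-jsp},\qquad\sum_{|I|=2^{-j}}d_I^2\le C2^{-j\tau},\qquad\tau=\max(2s,\alpha p). \tag{8.5}$$
Here $\tau=2s$ exactly when $\alpha\ge1/p$. Define
$$J=\lceil\log_2\rho^{-1/(2\alpha)}\rceil,\qquad J^*=\lceil\log_2\rho^{-1/\tau}\rceil,\qquad K_j=(\rho2^{2js})^{-1/(2\nu)}.$$
Since $\gamma<\tau<2\alpha$, we have $J\le J^*\le J_n$ for large $n$. The sequence $K_j$ decreases geometrically from $K_J\asymp2^J$ to
$$K_{J^*}\asymp\begin{cases}1&\text{if }\alpha\ge1/p,\\\rho^{1-1/(\alpha p)}\asymp\rho2^{J^*}&\text{if }\alpha<1/p.\end{cases}$$

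Mark all intervals of level less than $J$. At each level $J\le j<J^*$, mark the $\lceil(1+j-J)^{1/\nu}K_j\rceil$ intervals with the largest $d_I$, or all intervals if there are fewer. Let $m$ be the partition obtained by splitting the marked intervals and their ancestors.

By (8.5), the sum of the $d_I^2$ at level $j$ beyond the $k$ largest is at most $C2^{-2js}k^{-2\nu}$. Orthogonality therefore gives
$$\|f-P_mf\|^2\le C\rho\sum_{j\ge J}(1+j-J)^{-2}+C2^{-\tau J^*}\le C\rho. \tag{8.6}$$
The cells of $m$ have levels in $[J,J^*]$. A cell of level $j>J$ has a parent that contains a marked interval of level at least $j-1$. Together with $k_J\le2^J$, this gives
$$k_j\le C(1+j-J)^{1/\nu}K_j.$$

We now test the three conditions at $\delta=\sqrt\rho$.

*Condition (2.2).* The function $x\mapsto x\ln^2(e^22^j/x)$ increases on $(0,2^j]$. So the left-hand side is at most
$$L+C2^J\sum_{i\ge0}(1+i)^{2+1/\nu}2^{-is/\nu}\le Cn\rho,$$
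where we used $\gamma\le\gamma_0$.

*Condition (2.4).* The left-hand side is at most $CLn^{1/q-1}\rho^\theta$. By (8.1), the condition holds up to a logarithmic factor. If $\gamma<\gamma_1$, it holds for large $n$.

*Condition (2.3).* Up to a power of $\ln n$, the left-hand side is at most the maximum over $J\le j\le J^*$ of
$$u_j=n^{1/q-1}\rho^{1/2}2^{j/2}K_j^{1/2-1/q}.$$
This sequence is geometric, so its maximum is at an endpoint. Since $2^J\le Cn\rho$, we have $u_J\le C\rho^{3/2-1/q}$, which is smaller than $\rho$ by a power of $n$.

If $\alpha\ge1/p$, then $u_{J^*}\asymp n^{1/q-1}\rho^\theta$, which is $O(\rho)$ by (8.1) and $n^{-b}\le\rho$. If $\alpha<1/p$, then $u_{J^*}\asymp(K_{J^*}/n)^{1-1/q}$, which is $O(\rho)$ by (8.2). In either case there is a gap of a power of $n$ when $\gamma<\min(\gamma_1,\gamma_2)$.

By (2.5), $\delta_m^2\le C\rho\ln^An$, with $A=0$ when $\gamma<\min(\gamma_1,\gamma_2)$. In particular $m\in\mathcal M_n$ for large $n$. We conclude with (3.1) and (8.6). □

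### 8.3. Proof of Theorem 4.2

Let $b=2r/(2r+1)$. For the upper bounds it suffices to treat $p<2$. Indeed, a ball with $p\ge2$ is contained in the corresponding ball for any $p'<2$, and $\alpha_{p'}\to0$ as $p'\uparrow2$.

The ratio $\alpha/s$ decreases with $\alpha$ and equals $2\alpha_p+1$ at $\alpha=\alpha_p$. Hence
$$\alpha/s<2\min(\alpha,\alpha_1)+1\qquad\text{for }\alpha>\alpha_p. \tag{8.7}$$

*Part (i).* The inequalities $\gamma_0<\gamma_1$ and, for $\alpha<1/p$, $\gamma_0<\gamma_2$ are respectively equivalent to
$$q>\frac{1+b(2\alpha+1)}{1+2\alpha\theta}\qquad\text{and}\qquad q>1+\frac\alpha s. \tag{8.8}$$

The first bound is at most $1+3b=4-3/(2r+1)$, with equality at $\alpha=p=1$. This is clear for $\alpha\le1$. For $\alpha>1$, the numerator is at most $\alpha(1+3b)$, and $s\ge\alpha-1/2$ shows that the denominator is at least $\alpha$.

By (8.7), the second bound is less than $2\alpha_1+2=(5+\sqrt5)/2$. It tends to this value when $p=1$ and $\alpha\downarrow\alpha_1$.

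If $q>q_r$, Theorem 4.1(ii) thus applies with $A=0$ to every ball concerned. Conversely, an $r$-adaptive sequence has risk $O(n^{-b})$ at zero. Under (S), Theorem 4.1(i) then gives (8.8) with weak inequalities, and hence $q\ge q_r$.

*Part (ii), sufficiency.* Repeat Section 8.2 for $\tilde f'$, with $\gamma=\gamma_0$, with $\tau=2s$, and with $\theta$ replaced by $\theta'=1/2-1/(4s)$. With these choices, (8.5) does not use $R_2$. We have $J^*\le J_n$ for large $n$, because $\alpha>\alpha_p$ means $\gamma_0<2s$. Also $K_{J^*}\asymp1$, so the computations are those of the case $\alpha\ge1/p$. They give $\delta_m'^2\le C\rho$ as soon as
$$q>\frac{1+b(2\alpha+1)}{1+\alpha-\alpha/(2s)}.$$
Let $x=(\alpha-\alpha_1)_+$. By (8.7), the denominator exceeds $1/2+x$. The numerator is at most $(1+b(2\alpha_1+1))(1+2x)$. The ratio is therefore less than $2+2b(2\alpha_1+1)=\bar q_r$, and (3.2) gives the result.

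*Part (ii), necessity.* Consider a strongly $r$-adaptive sequence of PLSEs. Take $p=1$ and $\alpha_1<\alpha<1$, and let $\rho=Cn^{-\gamma_0}$ bound its risk on $\mathbb B_{\alpha,1}(1,\infty)$. Choose
$$D=\lfloor c\rho^{-1/(2s)}\rfloor,\qquad h=100\sqrt{\rho D},$$
and take $M,\pi$ as in (8.4). For small $c$, (8.3) shows that the ball contains every $\psi_\xi$ with $\#\xi\le2$.

Put $\zeta=1-\gamma_0/(2s)>0$. Then $N\asymp n^\zeta$ and $h^2\asymp n^{1-\gamma_0-\zeta}$. By Theorem 3.1(ii), the risk at zero is at least of order $\min(h^2/n,\ N^{-q}h^{2-q})$. Since this risk is $O(n^{-b})$,
$$b\le\max\Big\{\gamma_0+\zeta,\ \ q\zeta+\Big(\frac q2-1\Big)(1-\gamma_0-\zeta)\Big\}.$$
Let $\alpha\downarrow\alpha_1$, so that $\zeta\to0$. The first term tends to $2\alpha_1/(2\alpha_1+1)$, which is less than $b$. Hence $b\le(q/2-1)/(2\alpha_1+1)$, that is, $q\ge\bar q_r$. □

## References

[1] R. Averkamp and C. Houdré, Wavelet thresholding for nonnecessarily Gaussian noise: functionality. *Ann. Statist.* **33** (2005) 2164–2193.

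[2] Y. Baraud, Model selection for regression on a fixed design. *Probab. Theory Related Fields* **117** (2000) 467–493.

[3] Y. Baraud, F. Comte and G. Viennet, Adaptive estimation in autoregression or β-mixing regression via model selection. *Ann. Statist.* **29** (2001) 839–875.

[4] Y. Baraud, F. Comte and G. Viennet, Model selection for (auto-)regression with dependent data. *ESAIM Probab. Statist.* **5** (2001) 33–49.

[5] Y. Baraud and G. Maillard, Estimating a regression function under possible heteroscedastic and heavy-tailed errors. Application to shape-restricted regression. arXiv:2506.00852 (2025).

[6] L. Birgé and P. Massart, An adaptive compression algorithm in Besov spaces. *Constr. Approx.* **16** (2000) 1–36.

[7] L.D. Brown and M.G. Low, A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** (1996) 2524–2535.

[8] T.T. Cai and H.H. Zhou, Asymptotic equivalence and adaptive estimation for robust nonparametric regression. *Ann. Statist.* **37** (2009) 3204–3235.

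[9] A. Cohen, W. Dahmen, I. Daubechies and R. DeVore, Tree approximation and optimal encoding. *Appl. Comput. Harmon. Anal.* **11** (2001) 192–226.

[10] B. Delyon and A. Juditsky, On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.* **3** (1996) 215–228.

[11] R.A. DeVore and G.G. Lorentz, *Constructive Approximation*. Springer-Verlag (1993).

[12] Q. Han and J.A. Wellner, Convergence rates of least squares regression estimators with heavy-tailed errors. *Ann. Statist.* **47** (2019) 2286–2319.

[13] A. Juditsky, Wavelet estimators: adapting to unknown smoothness. *Math. Methods Statist.* **6** (1997) 1–25.

[14] A.K. Kuchibhotla and R.K. Patra, On least squares estimation under heteroscedastic and heavy-tailed errors. *Ann. Statist.* **50** (2022) 277–302.

[15] Y. Li and M. Neykov, Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744 (2026).
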